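\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{One Agent Suffices: A Short Convergence Proof for\\
Decentralized Consensus-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
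We give a short, self-contained proof of the theorem of Bellavia, Fornasier,
Malaspina and Roith on the convergence in expectation of decentralized
Consensus-Based Optimization (CBO). The theorem assumes that, with sufficient
probability, some agent is close to the global minimizer. Since the diameter of
the swarm decays geometrically, the triangle inequality then places all agents
close to it. We show that this observation gives the whole theorem, with its
original constants. It replaces the quantitative Laplace principle, the
estimate of the oracle error, the recursion for the mean squared distance and
the first-exit argument of the original proof. It also removes the lower bound
on the weight parameter $\alpha$ and the accuracy assumption on the oracle. For
$N$ nodes with $M$ agents each, the factor of order $(NM)^{-2}$ in the hitting
assumption is relaxed to $1/9$.
\end{abstract}

\section{Introduction}

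Consensus-based optimization (CBO) searches for the minimum of a function $f$
with a swarm of agents, which move under random perturbations towards an
average of their positions weighted by $e^{-\alpha f}$. The method is due to
Pinnau, Totzeck, Tse and Martin~\cite{pinnau}, and its version with
componentwise noise to Carrillo, Jin, Li and Zhu~\cite{cjlz}. Its mean-field
limit was analyzed by Carrillo, Choi, Totzeck and Tse~\cite{cctt} and by
Fornasier, Klock and Riedl~\cite{fkr}, whose main tool is a quantitative
Laplace principle. For finitely many agents in discrete time, Ha, Jin and
Kim~\cite{hjk} obtained consensus and error estimates, including, in an
appendix, an error analysis without Laplace's principle. Ko, Ha, Jin and
Kim~\cite{khjk} proved consensus for general convex weights by contracting the
diameter of the swarm. Bellavia and Malaspina~\cite{bm} combined this
contraction with the strategy of~\cite{fkr} to treat noisy evaluations of $f$.

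Bellavia, Fornasier, Malaspina and Roith~\cite{bfmr} recently distributed the
swarm over the nodes of a network. Each node forms its own weighted average
and estimates the mean of these averages by dynamic average
consensus~\cite{zm}. Their main result \cite[Theorem~2.14]{bfmr} states that
the expected mean squared distance $\E[V_k]$ of the agents from the minimizer
$x^*$ decays geometrically until it reaches a given tolerance. It requires a
large $\alpha$ and a \emph{hitting assumption}: at each iteration up to an
explicit horizon, some agent is near $x^*$ with high probability. The proof,
the only one we know of, has two parts. The first establishes consensus
\cite[Lemmas~2.4--2.8]{bfmr}. The second derives a recursion for $\E[V_k]$, a
finite-agent Laplace principle, a perturbation bound for the noisy weights and
a comparison with an ideal global consensus point
\cite[Lemmas~2.10--2.13]{bfmr}. It then argues by contradiction at a first
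exit time.

In this paper we replace the entire second part by the inequality
\begin{equation}\label{eq:idea}
  V_k^{1/2}\le\min_{\ell}\|X^\ell_k-x^*\|+\max_{\ell,p}\|X^\ell_k-X^p_k\|,
\end{equation}
where $X^\ell_k$ is the position of agent $\ell$ at iteration $k$. The hitting
assumption controls the first term and consensus controls the second, so each
iteration can be treated on its own. Theorem~\ref{thm:main} below recovers the
conclusion of \cite[Theorem~2.14]{bfmr}, with the same constants, under weaker
hypotheses.

Two ingredients come from~\cite{bfmr}. First, Section~2.2.1 of that paper
remarks informally that one agent near $x^*$ should draw the others after it.
We turn this remark into the proof, and we treat the event that no agent is
near $x^*$ as is done there, by the second-moment step familiar from the
Paley--Zygmund inequality. Second, our consensus estimate keeps the linear
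recursion and the plan of~\cite{bfmr}, whose local part goes back
to~\cite{khjk,bm}. We prove it in full and in a shorter form: a single
interval gives both local bounds, and the recursion is shown to be stable
without diagonalization or Perron--Frobenius theory. Beyond elementary
inequalities, the only result we use without proof is Gelfand's formula for
the spectral radius.

\paragraph{Organisation of the paper}
Section~\ref{sec:cbo} recalls the setting and the method.
Section~\ref{sec:consensus} bounds the diameter of the swarm, and
Section~\ref{sec:convergence} deduces the main theorem.
Section~\ref{sec:hitting} explains what the proof shows about the hitting
assumption.

\subsection{Notation}

We keep the names that~\cite{bfmr} gives to the variables and constants. We
write $\N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm, and
$\Ltwo{Y}=\E[\|Y\|^2]^{1/2}$ for a random vector $Y$. The componentwise
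product is $\odot$, and $(z;h)$ is the column obtained by stacking $z$ on $h$.
The matrix $J\in\R^{N\times N}$ has all entries equal to $1/N$, so that $I-J$
is the orthogonal projection onto the vectors of mean zero. The indicator of
an event $\calS$ is $\mathbf 1_{\calS}$.

\section{Decentralized parallel CBO}\label{sec:cbo}

Let $f:\R^d\to\R$ be continuous with a unique global minimizer $x^*$,
normalized so that $f(x^*)=0$. Let $\calB_r$ be the closed ball of radius $r$
around $x^*$.

\begin{assumption}\label{a:f}
For some $f_\infty,R_0,\beta,\nu>0$, we have $f(x)^\nu\ge\beta\|x-x^*\|$ on
$\calB_{R_0}$ and $f(x)\ge f_\infty$ outside $\calB_{R_0}$.
\end{assumption}

The method sees $f$ through a real-valued random oracle
$\widehat f(x,\omega)$. In~\cite{bfmr} the mean squared error of the oracle is
at most $\sigma_f^2$. We need no such bound. The number $\sigma_f\ge0$ appears
below only so that our constants match the original ones, and it may be chosen
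arbitrarily.

\subsection{Discrete-time finite-particle regime}

There are $N$ nodes, and the agents $1,\dots,NM$ are partitioned into sets
$\calM_1,\dots,\calM_N$ of size $M$, one for each node. The nodes communicate
through a matrix $W=(w_{ij})\in\R^{N\times N}$.

\begin{assumption}\label{a:W}
The matrix $W$ is symmetric and doubly stochastic, and the graph with edge set
$\{(i,j): w_{ij}>0\}$ is connected.
\end{assumption}

Fix $\lambda\in(0,1)$ and $\sigma,\alpha>0$. The initial positions $X^\ell_0$
are i.i.d.\ with finite fourth moment. For $i=1,\dots,N$ and
$\ell\in\calM_i$, the method of~\cite{bfmr} sets $Z^i_0=\widehat C^i_0$ and
iterates
\begin{equation}\label{eq:cbo}
\begin{aligned}
  X^\ell_{k+1}&=(1-\lambda)X^\ell_k+\lambda Z^i_k
     +\sigma\,(X^\ell_k-\widehat C^i_k)\odot\xi^\ell_k,\\
  Z^i_{k+1}&=\sum_{j=1}^N w_{ij}Z^j_k+\widehat C^i_{k+1}-\widehat C^i_k,
  \qquad\text{where}\quad
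  \widehat C^i_k=\frac{\sum_{p\in\calM_i}X^p_k\,
     e^{-\alpha\widehat f(X^p_k,\omega^p_k)}}
     {\sum_{p\in\calM_i}e^{-\alpha\widehat f(X^p_k,\omega^p_k)}}.
\end{aligned}
\end{equation}
The $\xi^\ell_k$ are standard Gaussian vectors in $\R^d$, and all the
$X^\ell_0$, $\xi^\ell_k$ and $\omega^\ell_k$ are mutually independent. In
particular, the noise $(\xi^\ell_k)_\ell$ is independent of the state
$(X_k,\widehat C_k,Z_k)$. Besides this, we use only that $\widehat C^i_k$ is a
convex combination of the agents of node $i$. By induction on $k$, these two
facts give all iterates finite fourth moments.

\subsubsection{Consensus formation}\label{sec:consensus}

Our goal here is to bound the diameter of the swarm,
\[
  \Delta_k=\max_{1\le\ell,p\le NM}\|X^\ell_k-X^p_k\|.
\]
The contraction within a node and the exchange between nodes are described by
\[
  \vartheta=1-\lambda+4\sigma\big(\log(\sqrt2M)\big)^{1/2},\qquad
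  A_\lambda=\begin{pmatrix}W&\lambda I\\ W-I&I\end{pmatrix},\qquad
  P=\begin{pmatrix}I-J&0\\0&I-J\end{pmatrix}.
\]
Since $WJ=JW=J$, the orthogonal projection $P$ commutes with $A_\lambda$.

\begin{lemma}\label{lemma:A}
Under Assumption~\ref{a:W}, there are $\kappa\in(0,1)$ and $\Lambda_A>0$ with
\begin{equation}\label{eq:A}
  \|A_\lambda^kPv\|\le\Lambda_A\kappa^k\|Pv\|
  \qquad\text{for all }v\in\R^{2N}\text{ and }k\in\N.
\end{equation}
\end{lemma}

\begin{proof}
Gelfand's formula \cite[Corollary~5.6.14]{hj} says that, for a square matrix
$T$, the sequence $\|T^k\|^{1/k}$ tends to the spectral radius of $T$. So it
suffices to show that $|t|<1$ for every eigenvalue $t$ of $A_\lambda$ on the
range of $P$. Let $(z;h)$ be a complex eigenvector, with $z$ and $h$ of mean
zero. Then
\[
  \lambda h=(tI-W)z,\qquad (t-1)h=(W-I)z.
\]
The first equation forces $z\neq0$. As is usual for quadratic eigenvalue
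problems~\cite{tm}, normalize $\|z\|=1$ and consider the real number
$\gamma=\bar z^\top Wz$. We have
$1\pm\gamma=\frac12\sum_{i,j}w_{ij}|z_i\pm z_j|^2$. Since $z$ is not constant
and the graph is connected, $-1\le\gamma<1$. Eliminating $h$ and multiplying
by $\bar z^\top$ gives
\[
  (t-1)(t-\gamma)=-\lambda(1-\gamma)<0.
\]
If $t$ is real, then $\gamma<t<1$. Otherwise $t$ and $\bar t$ are the two
roots of this real quadratic equation, and their product is
$|t|^2=\gamma+\lambda(1-\gamma)<1$.
\end{proof}

From now on, $\kappa\in(0,1)$ and $\Lambda_A>0$ are \emph{any} constants that
satisfy \eqref{eq:A} with $\kappa\ne\vartheta$, and
$\varrho=\max\{\kappa,\vartheta\}$. Such constants exist because $\kappa$ can
always be increased.

For a coordinate $s\in\{1,\dots,d\}$, which we omit from the notation, let
$x^\ell_k$, $z^i_k$, $c^i_k$ be the $s$-th components of $X^\ell_k$, $Z^i_k$,
$\widehat C^i_k$, and let
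$L^i_k=\max_{\ell,p\in\calM_i}|x^\ell_k-x^p_k|$. Collecting these numbers over
$i$ gives vectors $z_k,c_k,L_k\in\R^N$. The constants of~\cite{bfmr} are
\begin{gather*}
  D_{\calX,s}=\Ltwo{L_0}^2,\qquad
  D_{\calC,s}=\Ltwo{(I-J)c_0}^2,\qquad
  D_{\calX}=\sum_{s=1}^dD_{\calX,s},\\
  \Lambda_{\calZ,s}=\Lambda_A\Big(D_{\calC,s}^{1/2}
     +\frac{\vartheta D_{\calX,s}^{1/2}}{|\kappa-\vartheta|}\Big),\qquad
  \Lambda_{\calX,s}=2D_{\calX,s}^{1/2}+2\sqrt2\,\Lambda_{\calZ,s}.
\end{gather*}

\begin{lemma}\label{lemma:diam}
Under Assumption~\ref{a:W}, for every $k\in\N$,
\[
  \E[\Delta_k^2]\le\Lambda_\Delta\,\varrho^{2k},\qquad\text{where}\quad
  \Lambda_\Delta=\frac12\sum_{s=1}^d\Lambda_{\calX,s}^2.
\]
\end{lemma}

\begin{proof}
Fix $s$. Put $h_k=z_k-c_k$, $\zeta_k=c_{k+1}-c_k-\lambda h_k$ and
$m^i_k=\max_{\ell\in\calM_i}|\xi^\ell_{k,s}|$.

\emph{Within a node.} The points $(1-\lambda)x^\ell_k+\lambda z^i_k$,
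$\ell\in\calM_i$, span an interval of length $(1-\lambda)L^i_k$. By convexity
it contains $(1-\lambda)c^i_k+\lambda z^i_k=c^i_k+\lambda h^i_k$. Extend it at
both ends by $\sigma m^i_kL^i_k$, which bounds the noise term in
\eqref{eq:cbo}. It then contains every $x^\ell_{k+1}$ with $\ell\in\calM_i$,
and hence also $c^i_{k+1}$. Therefore
\[
  \max\{L^i_{k+1},|\zeta^i_k|\}\le(1-\lambda+2\sigma m^i_k)\,L^i_k.
\]
Jensen's inequality gives
$\exp(\E[(m^i_k)^2]/4)\le M\,\E[\exp((\xi^1_{k,s})^2/4)]=\sqrt2M$, so the
factor $1-\lambda+2\sigma m^i_k$ has $L^2$ norm at most $\vartheta$. It is
independent of $L^i_k$. Squaring, taking expectations, summing over $i$ and
iterating, we obtain
\begin{equation}\label{eq:local}
  \Ltwo{L_k}\le\vartheta^kD_{\calX,s}^{1/2},\qquad
  \Ltwo{\zeta_k}\le\vartheta^{k+1}D_{\calX,s}^{1/2}.
\end{equation}

\emph{Between nodes.} By \eqref{eq:cbo}, $z_{k+1}=Wz_k+\lambda h_k+\zeta_k$ and
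$h_{k+1}=(W-I)z_k+h_k$. Thus $u_k=(z_k;h_k)$ solves
$u_{k+1}=A_\lambda u_k+(\zeta_k;0)$ with $u_0=(c_0;0)$, and
\[
  Pu_k=A_\lambda^kP(c_0;0)+\sum_{j=0}^{k-1}A_\lambda^{k-1-j}P(\zeta_j;0).
\]
Now \eqref{eq:A} and \eqref{eq:local} give
\begin{equation}\label{eq:network}
  \Ltwo{Pu_k}\le\Lambda_A\Big(\kappa^kD_{\calC,s}^{1/2}
  +\vartheta\,\frac{\kappa^k-\vartheta^k}{\kappa-\vartheta}\,D_{\calX,s}^{1/2}\Big)
  \le\Lambda_{\calZ,s}\,\varrho^k.
\end{equation}

\emph{The whole swarm.} For $\ell\in\calM_i$, the distance from $x^\ell_k$ to
the mean of $c_k$ is at most $b^i_k=L^i_k+|((I-J)c_k)^i|$. Since
$c_k=z_k-h_k$, we have $\|(I-J)c_k\|\le\sqrt2\,\|Pu_k\|$, and so
\begin{equation}\label{eq:b}
  \Ltwo{b_k}\le\Ltwo{L_k}+\sqrt2\,\Ltwo{Pu_k}
  \le\tfrac12\Lambda_{\calX,s}\,\varrho^k.
\end{equation}
Agents at distinct nodes $i,j$ differ by at most $b^i_k+b^j_k$, and agents at
the same node $i$ by at most $L^i_k\le b^i_k$. Hence
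$\max_{\ell,p}|x^\ell_k-x^p_k|^2\le2\|b_k\|^2$. Taking expectations and
summing over $s$ proves the lemma.
\end{proof}

The same bounds yield the almost sure consensus theorem
\cite[Theorem~2.9]{bfmr}. We include it for completeness, although the main
theorem does not depend on it.

\begin{theorem}\label{thm:consensus}
If Assumption~\ref{a:W} holds and $\vartheta<1$, then almost surely all
$X^\ell_k$ and all $Z^i_k$ converge to one random point $X_\infty\in\R^d$.
\end{theorem}

\begin{proof}
Fix $s$. From $h_0=0$ and $Jh_{k+1}=Jh_k$ we get $Jz_k=Jc_k$ and
$Jc_{k+1}-Jc_k=J\zeta_k$. By \eqref{eq:local}--\eqref{eq:b}, the series
$\sum_k(\|\zeta_k\|+\|Pu_k\|+\|b_k\|)$ has finite expectation, so it converges
almost surely. On that event the mean of $c_k$ converges. Its distances to
$x^\ell_k$ and $z^i_k$ are at most $\|b_k\|$ and $\|Pu_k\|$, which tend to
zero.
\end{proof}

\subsection{Convergence in expectation}\label{sec:convergence}

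The mean squared distance from the minimizer, and the event that the swarm
misses the ball $\calB_r$, are
\[
  V_k=\frac1{NM}\sum_{\ell=1}^{NM}\|X^\ell_k-x^*\|^2,\qquad
  \calS_{k,r}=\{X^\ell_k\notin\calB_r\text{ for all }\ell\}.
\]
The next lemma holds for any random configuration of points with finite
fourth moments.

\begin{lemma}\label{lemma:hit}
If $k\in\N$ and $r\ge0$ satisfy
\begin{equation}\label{eq:hit}
  \Prob(\calS_{k,r})\,\E[V_k^2]\le\tfrac19\,\E[V_k]^2,
\end{equation}
then $\E[V_k]\le3r^2+3\,\E[\Delta_k^2]$.
\end{lemma}

\begin{proof}
Outside $\calS_{k,r}$, every agent is within $r+\Delta_k$ of $x^*$. Hence
\[
  V_k\le2r^2+2\Delta_k^2+V_k\mathbf 1_{\calS_{k,r}}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:hit}, the last term has
expectation at most $\E[V_k]/3$. Take expectations and move this term to the
left.
\end{proof}

To reach the main theorem, it remains only to compare constants.

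\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:f} and~\ref{a:W} hold and that $\vartheta<1$.
Let $\alpha>0$ and $\sigma_f\ge0$ be arbitrary. For $\eps>0$ and
$\tau\in(0,1)$ with $1-\lambda(1-\tau)\ne\varrho^2$, set
\begin{gather*}
  \Lambda_Z=4\bigg(\frac{\alpha^2M\sigma_f^2D_{\calX}}{N}
    +\sum_{s=1}^d\Big(\frac{\Lambda_{\calZ,s}^2}{N}+\Lambda_{\calX,s}^2\Big)\bigg),
  \qquad
  \Lambda_V=\E[V_0]+\frac{\sigma^2D_{\calX}/N+\lambda\Lambda_Z}
    {|1-\lambda(1-\tau)-\varrho^2|},\\
  \mu=\max\{1-\lambda(1-\tau),\varrho^2\},\qquad
  k^*=\max\big\{0,\big\lceil\log_{1/\mu}(\Lambda_V/\eps)\big\rceil\big\},\\
  q_\eps=\tfrac12\min\big\{f_\infty,(\beta\sqrt{\tau\eps}/4)^{1/\nu}\big\},\qquad
  r_\eps=\max\{r\in[0,R_0]: f\le q_\eps\text{ on }\calB_r\}.
\end{gather*}
If \eqref{eq:hit} holds with $r=r_\eps$ for every $k\le k^*$, then
\[
  \E[V_k]\le\Lambda_V\mu^k\quad\text{for }k=0,\dots,k^*,
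  \qquad\text{and in particular}\qquad \E[V_{k^*}]\le\eps.
\]
\end{theorem}

\begin{remark}
The six quantities above are exactly those of \cite[Theorem~2.14]{bfmr}. That
theorem assumes \eqref{eq:hit} with the smaller factor $\tau^2/(64N^2M^2)$ in
place of $1/9$. It also assumes the bound on the oracle error and
$\alpha\ge q_\eps^{-1}\log(16NM/\sqrt\tau)$. It concludes that there is
$\bar k\le k^*$ with $\E[V_{\bar k}]\le\eps$ and $\E[V_k]\le\Lambda_V\mu^k$
for all $k\le\bar k$. It therefore follows from Theorem~\ref{thm:main}, with
$\bar k=k^*$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $k^*$ is the least $k\in\N$ with $\Lambda_V\mu^k\le\eps$, so the
second claim follows from the first. Since $\E[V_0]\le\Lambda_V$, we may
assume $1\le k\le k^*$.

Assumption~\ref{a:f}, applied at a point at distance $r_\eps$ from $x^*$,
gives $\beta r_\eps\le q_\eps^\nu\le\beta\sqrt{\tau\eps}/4$. Moreover
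$\tau\le1-\lambda(1-\tau)\le\mu$, and $\eps<\Lambda_V\mu^{k-1}$ by the
minimality of $k^*$. Thus
\[
  r_\eps^2\le\tfrac1{16}\tau\eps\le\tfrac1{16}\Lambda_V\mu^k.
\]
Next, $\varrho^2\ge\vartheta^2\ge(1-\lambda)^2>1-2\lambda$. So both $\varrho^2$
and $1-\lambda(1-\tau)$ lie in $(1-2\lambda,1)$, and the denominator in
$\Lambda_V$ is less than $2\lambda$. Thus
\[
  \Lambda_V\ge\tfrac12\Lambda_Z\ge2\sum_{s=1}^d\Lambda_{\calX,s}^2=4\Lambda_\Delta.
\]
Lemmas~\ref{lemma:hit} and~\ref{lemma:diam} now give
\[
  \E[V_k]\le3r_\eps^2+3\Lambda_\Delta\varrho^{2k}
  \le\Big(\frac3{16}+\frac34\Big)\Lambda_V\mu^k\le\Lambda_V\mu^k.\qedhere
\]
\end{proof}

\subsubsection{On assumption \eqref{eq:hit}}\label{sec:hitting}

The bound at iteration $k$ uses the hitting assumption at that iteration only.
If \eqref{eq:hit} holds for some $r\le\sqrt\eps/4$ and a single $k$ with
$4\Lambda_\Delta\varrho^{2k}\le\eps$, then Lemmas~\ref{lemma:diam}
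and~\ref{lemma:hit} already give $\E[V_k]\le(3/16+3/4)\eps\le\eps$.

Some information on the agent nearest to $x^*$ is unavoidable. Let
$Y_k=\min_\ell\|X^\ell_k-x^*\|$. Without any hitting assumption,
\eqref{eq:idea} and Lemma~\ref{lemma:diam} give
\[
  \Ltwo{Y_k}\le\E[V_k]^{1/2}\le\Ltwo{Y_k}+\Lambda_\Delta^{1/2}\varrho^k.
\]
For $\vartheta<1$, the errors of the swarm and of its nearest agent therefore
agree up to a geometrically small term.

Finally, we never used the form of the weights in $\widehat C^i_k$, and the
proof applies equally to unweighted averages. Whatever the weights
$e^{-\alpha\widehat f}$ contribute to finding $x^*$ enters the theorem through
\eqref{eq:hit}. In \cite[Section~2.2.1]{bfmr} the hitting assumption is
verified for a simplified, decoupled model. For the dynamics \eqref{eq:cbo} it
remains a hypothesis, here as there.

\section{Concluding Remarks}

We derived the convergence theorem for decentralized CBO, with its original
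constants, from the decay of the diameter and the triangle and Cauchy--Schwarz
inequalities. The proof needs neither a large $\alpha$ nor an accurate oracle.
The natural next question is which conditions on $f$, on the oracle and on
$\alpha$ guarantee \eqref{eq:hit}. By Section~\ref{sec:hitting}, an answer at
one sufficiently late iteration would be enough to reach a given tolerance.

\begin{thebibliography}{99}

\bibitem{bfmr}
S.~Bellavia, M.~Fornasier, G.~Malaspina, and T.~Roith.
Consensus of consensus: Decentralized consensus-based optimization.
arXiv:2611.27433, 2026.

\bibitem{bm}
S.~Bellavia and G.~Malaspina.
A discrete consensus-based global optimization method with noisy objective
function.
\emph{Journal of Optimization Theory and Applications}, 206, article 20, 2025.

\bibitem{cctt}
J.~A. Carrillo, Y.-P. Choi, C.~Totzeck, and O.~Tse.
An analytical framework for consensus-based global optimization method.
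\emph{Mathematical Models and Methods in Applied Sciences},
28(6):1037--1066, 2018.

\bibitem{cjlz}
J.~A. Carrillo, S.~Jin, L.~Li, and Y.~Zhu.
A consensus-based global optimization method for high dimensional machine
learning problems.
\emph{ESAIM: Control, Optimisation and Calculus of Variations}, 27:S5, 2021.

\bibitem{fkr}
M.~Fornasier, T.~Klock, and K.~Riedl.
Consensus-based optimization methods converge globally.
\emph{SIAM Journal on Optimization}, 34(3):2973--3004, 2024.

\bibitem{hjk}
S.-Y. Ha, S.~Jin, and D.~Kim.
Convergence and error estimates for time-discrete consensus-based optimization
algorithms.
arXiv:2003.05086, 2020.

\bibitem{hj}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}. Cambridge University Press, 1985.

\bibitem{khjk}
D.~Ko, S.-Y. Ha, S.~Jin, and D.~Kim.
Convergence analysis of the discrete consensus-based optimization algorithm
with random batch interactions and heterogeneous noises.
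\emph{Mathematical Models and Methods in Applied Sciences},
32(6):1071--1107, 2022.

\bibitem{pinnau}
R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin.
A consensus-based model for global optimization and its mean-field limit.
\emph{Mathematical Models and Methods in Applied Sciences},
27(1):183--204, 2017.

\bibitem{tm}
F.~Tisseur and K.~Meerbergen.
The quadratic eigenvalue problem.
\emph{SIAM Review}, 43(2):235--286, 2001.

\bibitem{zm}
M.~Zhu and S.~Mart\'inez.
Discrete-time dynamic average consensus.
\emph{Automatica}, 46(2):322--329, 2010.

\end{thebibliography}
\end{document}
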